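# A Short Proof of the Optimal Adjustment Theorem for Complex Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang (2023, Theorem 7) shows that, in a general randomized design, a nonlinear regression adjustment fitted by minimizing an estimated variance is asymptotically as precise as the best adjustment in its class, and that its variance bound can be estimated consistently. We derive this theorem from the defining inequality of the minimizer and one elementary lemma. The proof needs no preliminary consistency argument, first-order condition or Hessian, because an $n^{-1/4}$ rate for the fitted coefficient is enough. It also needs fewer assumptions. In particular, the spectral norm of the design matrix replaces its $l_1$-induced norm. We make one necessary correction to the statement on critical values.

**Keywords:** Design-based inference, regression adjustment, generalized regression estimators.

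## 1. Introduction

In experiments with networks, clusters or fine strata, treatment indicators can be dependent in complicated ways. Chang (2023) develops an estimation theory that restricts this dependence only through a few norms of its low-order moments. The theory culminates in Theorem 7 of that paper, on the optimal generalized regression (Opt-GR) estimator, which we take as its main theorem.

The only earlier proof we know is Chang's. It establishes pointwise convergence of the sample criterion through a matrix inequality for the $l_1$-induced norm, then uniform convergence, then consistency of the minimizer. It next expands the first-order condition into four terms and inverts a sample Hessian, obtaining an $n^{-1/2}$ rate for the coefficient. A further Taylor expansion transfers this rate to the treatment effect estimator (Lemmas 13–16 and Appendix H.3 there).

Our first contribution is to replace all of these steps by two applications of one lemma. Let $r$ be the error in the fitted coefficient. The lemma says that the nonlinear part of the model, averaged against the randomization noise, is essentially $o_p(r^2)$, where Cauchy–Schwarz would give only $O(r^2)$. It therefore suffices to show that $r=O_p(n^{-1/4})$. This follows from the same lemma and the crude observation that outcomes with bounded fourth moments are at most $O(n^{1/4})$.

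Our second contribution is that the theorem holds under weaker assumptions. We drop the bound on the $l_1$-induced norm, the fourth moments of the model's derivatives, and the Taylor and Hessian conditions. The variance-bound and inference steps were already short, and we include them in essentially Chang's form. The printed inference claim overlooks critical-value functions with a local minimum. We give the corrected claim and an example showing that a correction is needed.

### 1.1. Literature Review

The matrix formulation is due to Middleton (2018, 2021), whose optimal linear adjustment extends that of Lin (2013). The nonlinear criterion and the theorem studied here are Chang's. So is the observation that a bounded spectral norm keeps the assignment probabilities away from zero.

Other analyses of nonlinear adjustment use more structure in the design. Guo and Basse (2023) treat complete randomization, and Yu, Zhao and Liu (2026) use cross-fitting under Bernoulli designs. The closest recent work is Sinai, Lei, Luo and Zheng (2026), which fits variance-minimizing working models under strongly Rayleigh sampling. Popov (2026) shows that a general maximal inequality for Horvitz–Thompson processes fails for unrestricted designs, and restores it under a sub-Gaussian condition. No such structure is assumed here.

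Our tools are classical. Reading a rate from the defining inequality of a minimizer is standard (van der Vaart and Wellner, 1996, Section 3.2). Combining Chebyshev's inequality with nets at geometrically spaced scales goes back to Huber (1967, Lemma 3), and normalized remainder bounds appear in Pollard (1985). The $n^{-1/4}$ threshold is familiar from semiparametric estimation (Newey, 1994). What we add is that these ideas fit together exactly under fourth moments and a spectral bound.

Section 2 gives the setup and Section 3 states the theorem. Appendices A and B contain its complete proof. Appendix C, which the proof does not use, gives the example and treats Chang's other estimators.

## 2. Setup and Notations

There are $n$ units and $k$ arms. Unit $i$ has fixed potential outcomes $y_i(a)$, $a\in[k]$, and fixed covariates $x_i$. The indicator that it is assigned to arm $a$ is $D_{ai}$, with $\pi_{ai}=\mathrm E D_{ai}>0$. For a fixed $c\in\mathbb R^k$, the target is $\mu_n=n^{-1}\sum_{a,i}c_ay_i(a)$. Outcomes are imputed by functions $f^a(x_i,\theta)$ with $\theta\in\Theta\subset\mathbb R^s$.

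### 2.1. Notation

We index $\mathbb R^{kn}$ by $j=(a,i)$ and absorb the contrast into the vectors:
$$
y_j=c_ay_i(a),\qquad f_j(\theta)=c_af^a(x_i,\theta),\qquad e(\theta)=y-f(\theta).
$$
Write $\langle u,v\rangle=u'v/n$, $\|v\|_p=(n^{-1}\sum_j|v_j|^p)^{1/p}$ and $\|v\|=\|v\|_2$. The entrywise product is $u\circ v$, the Euclidean norm on $\mathbb R^s$ is $|\cdot|$, and the spectral norm of a matrix is $\sigma_{\max}$.

Let $\xi_j=D_j/\pi_j-1$. The first-order design matrix is $\Omega=\mathrm E\,\xi\xi'$. The generalized regression estimator with coefficient $\theta$ is
$$
\hat\mu(\theta)=\frac1n\sum_j\Big(f_j(\theta)+\frac{D_j}{\pi_j}e_j(\theta)\Big)=\mu_n+\langle\xi,e(\theta)\rangle. \tag{1}
$$

Let $p_{jl}=\mathrm E D_jD_l$. An *identified variance bound matrix* is a symmetric $\tilde\Omega\succeq\Omega$ with $\tilde\Omega_{jl}=0$ whenever $p_{jl}=0$. Fix one, and let $\tilde\Omega_{/p}$ have entries $\tilde\Omega_{jl}/p_{jl}$, where $0/0=0$. With $D=\operatorname{diag}(D_j)$, put $A=D\tilde\Omega_{/p}D$, so that $\mathrm EA=\tilde\Omega$. Define
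$$
V(\theta)=\langle e(\theta),\Omega e(\theta)\rangle,\qquad
\tilde V(\theta)=\langle e(\theta),\tilde\Omega e(\theta)\rangle,\qquad
\hat V(\theta)=\langle e(\theta),Ae(\theta)\rangle .
$$
These are $n$ times the variance of $\hat\mu(\theta)$, its bound, and the estimator of that bound.

Finally, let $Q$ be the tensor with entries $\operatorname{Cov}(A_{jl},A_{j'l'})$, which Chang writes as $(\tilde\Omega\otimes\tilde\Omega)\circ\mathbf S$. The number $\sigma_{\max}(Q)$ is the maximum of its four-linear form over vectors that each satisfy $\sum_jv_j^4=1$.

### 2.2. Asymptotic Scheme

We let $n\to\infty$ with $k$, $c$ and $\Theta$ fixed. Only the assignments are random. All conditions are required for large $n$, and $C$ denotes a constant, independent of $n$, that may change from line to line.

**Assumption 1 (Outcomes and design).** $\|y\|_4=O(1)$, $\sigma_{\max}(\Omega)=O(1)$, $\sigma_{\max}(\tilde\Omega_{/p})=O(1)$ and $\sigma_{\max}(Q)=o(n)$.

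## 3. Model-Assisted Estimation and Optimality

Up to the constant $\langle y,\Omega y\rangle$, the variance $V(\theta)$ equals
$$
L(\theta)=\langle f(\theta),\Omega f(\theta)\rangle-2\langle y,\Omega f(\theta)\rangle .
$$
Replacing $y$ by the observable vector $(D_jy_j/\pi_j)_j=y+\xi\circ y$ gives the sample criterion
$$
\hat L(\theta)=L(\theta)-2\langle\zeta,f(\theta)\rangle,\qquad \zeta=\Omega(\xi\circ y). \tag{2}
$$
The Opt-GR estimator is $\hat\mu(\hat\theta)$, where $\hat\theta$ is any minimizer of $\hat L$ on $\Theta$.

**Assumption 2 (Identification).** $\Theta$ is compact. There are constants $\kappa,\delta>0$ and points $\theta_n$ such that the closed ball $B(\theta_n,\delta)$ lies in $\Theta$ and
$$
L(\theta)-L(\theta_n)\ge\kappa|\theta-\theta_n|^2\quad\text{for all }\theta\in\Theta .
$$

**Assumption 3 (Imputation functions).**

(i) $\|e(\theta_n)\|_4=O(1)$.

(ii) In the norm $\|\cdot\|$, the map $f$ is $C$-Lipschitz on $\Theta$. On $B(\theta_n,\delta)$ it is differentiable, with $C$-Lipschitz partial derivatives $\partial_1f,\dots,\partial_sf$.

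**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $V(\theta_n)$ is bounded away from zero. Then:*

(i) *(Equivalence)* $\sqrt n\,\{\hat\mu(\hat\theta)-\hat\mu(\theta_n)\}/\sqrt{V(\theta_n)}=o_p(1)$.

(ii) *(Optimality)* $V(\theta_n)=\min_{\theta\in\Theta}V(\theta)$.

(iii) *(Variance bound estimation)* $\hat V(\hat\theta)/\tilde V(\theta_n)\to1$ *in probability.*

(iv) *(Inference) Let $q:(0,1)\to\mathbb R$ satisfy*
$$
\limsup_n \mathrm P\Big(\sqrt n\,|\hat\mu(\hat\theta)-\mu_n|\ge q(\beta)\sqrt{V(\theta_n)}\Big)\le\beta\quad\text{for all }\beta\in(0,1), \tag{3}
$$
*or the same condition with $\hat\mu(\theta_n)$ in place of $\hat\mu(\hat\theta)$. Then, for every $t>0$,*
$$
\limsup_n \mathrm P\Big(\sqrt n\,|\hat\mu(\hat\theta)-\mu_n|\ge t\sqrt{\hat V(\hat\theta)_+}\Big)\le\inf\{\beta:q(\beta)<t\},
$$
*where $x_+=\max(x,0)$ and $\inf\emptyset=1$. In particular, $t=q(\alpha)$ has asymptotic level at most $\alpha$ whenever $\alpha$ is not a local minimum point of $q$. This covers every $\alpha$ if $q$ is strictly decreasing, as the normal and Chebyshev critical values are.*

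**Remark 1 (The original hypotheses imply ours).** Assumption 1 follows from Chang's Assumption 1 and design conditions, since the spectral norm of a symmetric matrix is at most its $l_1$-induced norm. Assumption 2 follows from Chang's Assumption 7 by letting the excluded radius there increase to $|\theta-\theta_n|$. Assumption 3(i) is contained in Chang's Assumption 14(i)(a). Assumption 3(ii) follows by squaring and averaging 14(ii)(b) and (c).

Parts (i)(b), (iii) and (iv) of Assumption 14 are not used. For logistic imputation, fourth moments of the covariates give Assumption 3(ii), whereas Chang's Theorem 9 assumes eighth moments.

**Remark 2 (Two corrections to the printed statement).** First, we scale the criterion by $n^{-1}$, as Chang's proof does. With the displayed factor $n^{-2}$, the identification assumption could not hold. Likewise, both sides of (ii) must carry the same scaling.

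Second, the printed version of (iv) asks only that $q$ be continuous. Its proof, given under Chang's Theorem 4, selects levels arbitrarily near $\alpha$ at which $q$ is smaller than $q(\alpha)$. That is exactly the condition that $\alpha$ not be a local minimum point. Appendix C.1 shows that continuity alone is insufficient.

## Appendix A. Auxiliary Lemma

**Lemma 1.** *Let Assumptions 2 and 3(ii) hold, and let $0<\varepsilon=\varepsilon_n\to0$. Suppose that the random vector $w$ satisfies*
$$
\|w\|\le C,\qquad \mathrm E\langle w,v\rangle^2\le C\varepsilon^2\|v\|^2\quad\text{for every nonrandom }v. \tag{4}
$$
*Then, for any random $\hat\theta\in\Theta$ and $r=|\hat\theta-\theta_n|$,*
$$
|\langle w,f(\hat\theta)-f(\theta_n)\rangle|\le O_p(\varepsilon)\,r+o_p(1)\,(r^2+\varepsilon^2).
$$

*Proof.* Write
$$
f(\theta)-f(\theta_n)=\sum_{m=1}^s(\theta-\theta_n)_m\,\partial_mf(\theta_n)+R(\theta).
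$$
Since $f$ is Lipschitz, $\|\partial_mf(\theta_n)\|\le C$. By (4), the linear part therefore contributes $O_p(\varepsilon)r$.

For every $\rho>0$, on the set $\Theta_\rho=\Theta\cap B(\theta_n,\rho)$ we have
$$
\|R(\theta)-R(\theta')\|\le C\rho\,|\theta-\theta'|,\qquad\text{and hence}\qquad\|R(\theta)\|\le C\rho^2. \tag{5}
$$
If $\rho\le\delta$, this holds because $\Theta_\rho$ is a ball on which $\|\partial_mR\|\le C\rho$. If $\rho>\delta$, it holds because $R$ is $C$-Lipschitz on $\Theta$ and $\rho/\delta>1$.

Fix $\eta\in(0,1)$. Let $\rho$ run through $\varepsilon,2\varepsilon,4\varepsilon,\dots$, ending at the first value that exceeds the diameter of $\Theta$. In each $\Theta_\rho$ choose a maximal $\eta\rho$-separated set $N_\rho$. Comparing volumes shows that it has at most $(3/\eta)^s$ points. Put
$$
M=\max_\rho\max_{u\in N_\rho}\frac{|\langle w,R(u)\rangle|}{\rho^2}.
$$
Bounding the maximum of squares by their sum, (4) and (5) give
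$$
\mathrm EM^2\le C(3/\eta)^s\,\varepsilon^2\log(1/\varepsilon)\to0 .
$$

Now take the smallest listed $\rho\ge r$, and a point $u\in N_\rho$ within $\eta\rho$ of $\hat\theta$. By Cauchy–Schwarz and (5),
$$
|\langle w,R(\hat\theta)\rangle|\le|\langle w,R(u)\rangle|+C\eta\rho^2\le(M+C\eta)(4r^2+\varepsilon^2).
$$
The constant $C$ does not depend on $\eta$, and $\eta$ is arbitrary. ∎

## Appendix B. Proof of Theorem 1

**Checking (4).** Since $1/\pi_j-1=\Omega_{jj}\le\sigma_{\max}(\Omega)$, we have $|\xi_j|\le C$. Hence $\|\xi\|\le C$ and $\|\zeta\|\le C\|y\|\le C$. Also, $\max_jy_j^2\le(\sum_jy_j^4)^{1/2}\le C\sqrt n$. For nonrandom $v$, it follows that
$$
\mathrm E\langle\xi,v\rangle^2=\frac{\langle v,\Omega v\rangle}{n}\le\frac Cn\|v\|^2,
\qquad
\mathrm E\langle\zeta,v\rangle^2=\mathrm E\langle\xi,y\circ\Omega v\rangle^2\le\frac C{\sqrt n}\|v\|^2. \tag{6}
$$
Thus Lemma 1 applies to $\xi$ with $\varepsilon=n^{-1/2}$, and to $\zeta$ with $\varepsilon=n^{-1/4}$.

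**Part (i).** Let $r=|\hat\theta-\theta_n|$ and $\Delta=f(\hat\theta)-f(\theta_n)$. Since $\hat L(\hat\theta)\le\hat L(\theta_n)$, Assumption 2, identity (2) and the lemma for $\zeta$ give
$$
\kappa r^2\le L(\hat\theta)-L(\theta_n)\le2\langle\zeta,\Delta\rangle\le O_p(n^{-1/4})\,r+o_p(1)(r^2+n^{-1/2}).
$$
Absorbing $o_p(1)r^2$ into the left side yields $r=O_p(n^{-1/4})$. The lemma for $\xi$ then bounds $|\langle\xi,\Delta\rangle|$ by $O_p(n^{-3/4})+o_p(n^{-1/2})$. As $\|\Delta\|\le Cr$, we have
$$
\langle\xi,\Delta\rangle=o_p(n^{-1/2}),\qquad\|\Delta\|=o_p(1). \tag{7}
$$
By (1), $\hat\mu(\hat\theta)-\hat\mu(\theta_n)=-\langle\xi,\Delta\rangle$. This proves (i).

**Part (ii).** The function $V-L$ is constant, and $\theta_n$ minimizes $L$.

**Part (iii).** Write $e=e(\theta_n)$. The variable $\hat V(\theta_n)$ has mean $\tilde V(\theta_n)$ and variance
$$
n^{-2}Q(e,e,e,e)\le n^{-1}\sigma_{\max}(Q)\,\|e\|_4^4=o(1).
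$$
The matrix $A$ is symmetric, with $\sigma_{\max}(A)\le\sigma_{\max}(\tilde\Omega_{/p})\le C$. So, by (7),
$$
|\hat V(\hat\theta)-\hat V(\theta_n)|=|\langle\Delta,A(\Delta-2e)\rangle|\le C\|\Delta\|(\|\Delta\|+2\|e\|)=o_p(1).
$$
Since $\tilde V(\theta_n)\ge V(\theta_n)$ is bounded away from zero, (iii) follows.

**Part (iv).** Fix $\beta$ with $q(\beta)<t$. On the event in the conclusion, $V\le\tilde V$ and (iii) give
$$
\frac{\sqrt n\,|\hat\mu(\hat\theta)-\mu_n|}{\sqrt{V(\theta_n)}}\ge t\sqrt{\frac{\hat V(\hat\theta)_+}{\tilde V(\theta_n)}}=t+o_p(1).
$$
By (i), a lower bound of the same form holds with $\hat\mu(\theta_n)$ in place of $\hat\mu(\hat\theta)$. The bound exceeds $q(\beta)$ with probability tending to one. Either version of (3) therefore bounds the limit superior by $\beta$. Taking the infimum over $\beta$ completes the proof. ∎

**Remark 3.** Chang's Assumption 14(i)(a) can also be read as allowing the fourth-moment bound to depend on $\theta$. The theorem holds under that reading too, since only part (iii) uses the bound. By compactness, it suffices to consider subsequences with $\theta_n\to\theta_*$. Run the argument for (iii) with $e=e(\theta_*)$ and $\Delta=f(\hat\theta)-f(\theta_*)$. Then note that $\tilde V(\theta_n)-\tilde V(\theta_*)\to0$, because $\sigma_{\max}(\tilde\Omega)=\sigma_{\max}(\mathrm EA)\le C$.

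## Appendix C. Additional Results

### C.1. Continuity of the critical value is not enough

Take $k=2$ and $c=(1,-1)'$. Let $(y_1(1),y_1(2))=(2,0)$, and let all other potential outcomes equal $1$. Use $f^a(x_i,\theta)=\theta x_i$ on $\Theta=[-1,1]$, where $x_1=x_2=0$ and $x_i=(-1)^i$ for $i\ge3$. Assign unit $i$ to arm 1 when $Z_i=1$, where the $Z_i$ are pairwise independent uniform signs. Then
$$
\Omega=\begin{pmatrix}I&-I\\-I&I\end{pmatrix}.
$$
Take $\tilde\Omega=2I$, so that $A=4D$. The only nonzero entries of $Q$ are $Q_{jjll}=4\Omega_{jl}$, and therefore $\sigma_{\max}(Q)\le8$.

Direct calculation gives $V(\theta)=4n^{-1}\sum_i(1-\theta x_i)^2$. Moreover, $\hat L=L$, because $x_i\{y_i(1)-y_i(2)\}=0$ for every $i$. Thus $\hat\theta=\theta_n$, which is $0$ for even $n$ and $-1/(n-2)$ for odd $n$. All the regularity conditions of Chang's theorem hold.

For $n=m^2+1$ with $m\ge3$ odd, let $S=\sum_iZ_i$ take each of the values $\pm2m$ with probability $n/(8m^2)$, and the value $0$ otherwise. Given $S$, arrange the signs uniformly. They are exchangeable with $\mathrm ES=0$ and $\mathrm ES^2=n$, so they are uniform and pairwise independent. For every other $n$, use independent signs.

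Along the special sequence, $\sqrt n|\hat\mu(\hat\theta)-\mu_n|/\sqrt{V(\theta_n)}=|S|/\sqrt n<2$. Along the other $n$, this statistic converges in law to $|N(0,1)|$. Hence (3) holds for the continuous function $q(\beta)=\max\{2,\Phi^{-1}(1-\beta/2)\}$.

Along the special sequence, however, the event $\{Z_1=-1,\ S\ne0\}$ has probability $n/(8m^2)>1/8$. On it, $\hat V(\hat\theta)=4m^2/n$, so the studentized statistic equals $|S|/m=2=q(0.1)$. The limit superior of the rejection probability at nominal level $0.1$ is therefore at least $1/8$.

### C.2. The QMLE, No-harm and Opt-I estimators

The proofs of (i), (iii) and (iv) use the fitted model only through (7). Chang's Theorems 5, 6 and 8 thus reduce to checking (7).

Let $\ell(\theta)\in\mathbb R^{kn}$ collect the weighted unit-level losses. In this subsection, $L(\theta)=\langle1_{kn},\ell(\theta)\rangle$ and $\hat L(\theta)=L(\theta)+\langle\xi,\ell(\theta)\rangle$, with minimizers $\theta_n$ and $\hat\theta$. By Taylor's theorem, Chang's Assumptions 12 and 13 imply the following.

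**Assumption 4 (QMLE).** Assumptions 2 and 3(i) hold for this $L$, and:

(i) $\|\ell(\theta)\|=O(1)$ for each $\theta$. Also, $\|\ell(\theta)-\ell(\theta')\|_1\to0$ as $|\theta-\theta'|\to0$, uniformly on $\Theta$ and in $n$.

(ii) At $\theta_n$, the first and second partial derivatives of $\ell$ and the first partial derivatives of $f$ are bounded in $\|\cdot\|$.

(iii) For $r=|\theta-\theta_n|\le\delta$, we have $\|f(\theta)-f(\theta_n)\|\le Cr$. In $\|\cdot\|_1$, the quadratic Taylor approximation of $\ell$ at $\theta_n$ has error at most $Cr^3$, and the linear one of $f$ has error at most $Cr^2$.

The QMLE-GR estimator imputes $f(\hat\theta)$. The other two estimators recalibrate this fit linearly, an idea that Chang adapts from Cohen and Fogarty (2024). For the No-harm estimator, let $X$ be the single column $f(\theta_n)$. For the Opt-I estimator, append the $k$ arm indicators, multiplied by the $c_a$. Define $\hat X$ in the same way from $f(\hat\theta)$, and put
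$$
b=(X'\Omega X)^{-1}X'\Omega y,\qquad \hat b=(\hat X'\Omega\hat X)^{+}\hat X'(\Omega y+\zeta),
$$
where $+$ denotes the Moore–Penrose inverse.

**Theorem 2.** *Let Assumptions 1 and 4 hold, and let the asymptotic variance of the estimator in question be bounded away from zero. Then parts (i), (iii) and (iv) of Theorem 1 hold for the QMLE-GR estimator.*

*If $\lambda_{\min}(X'\Omega X/n)$ is also bounded away from zero, they hold with $f(\hat\theta)$ and $f(\theta_n)$ replaced throughout by $\hat X\hat b$ and $Xb$. The resulting asymptotic variance is no larger than that of the QMLE-GR estimator or the unadjusted inverse-probability weighted estimator.*

*Proof.* Use (6) on a fixed finite net of $\Theta$, and $|\langle\xi,v\rangle|\le C\|v\|_1$ between net points. By Assumption 4(i), this gives $\sup_\theta|\langle\xi,\ell(\theta)\rangle|=o_p(1)$. With $r=|\hat\theta-\theta_n|$, the inequality
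$$
\kappa r^2\le-\langle\xi,\ell(\hat\theta)-\ell(\theta_n)\rangle
$$
first yields $r=o_p(1)$. By Assumption 4(ii) and (iii), its right side is then $O_p(n^{-1/2})r+O_p(r^3)$, so $r=O_p(n^{-1/2})$. Likewise,
$$
\langle\xi,f(\hat\theta)-f(\theta_n)\rangle=O_p(n^{-1/2})r+O_p(r^2)=O_p(n^{-1}),
$$
and (7) follows.

The columns of $X$ are bounded in $\|\cdot\|_4$, so $b=O(1)$ and $\|y-Xb\|_4=O(1)$. The columns of $\hat X-X$ are $o_p(1)$ in $\|\cdot\|$, while $\|\zeta\|\le C$ and $X'\zeta/n=o_p(1)$ by (6). Hence $\hat b-b=o_p(1)$. Since $X'\xi/n=O_p(n^{-1/2})$, the difference
$$
\hat X\hat b-Xb=(\hat X-X)\hat b+X(\hat b-b)
$$
also satisfies (7). Finally, $Xb$ minimizes $\langle y-v,\Omega(y-v)\rangle$ over the column space of $X$, which contains both $0$ and $f(\theta_n)$. ∎

### C.3. Moment-type estimators

Chang's Theorems 1 and 2 are direct applications of the delta method, and we claim no improvement on them. In the present notation, the estimator is $F(\hat m)$, where $\hat m^h-m^h=\langle\xi,\phi^h\rangle$ for finitely many vectors with $\|\phi^h\|=O(1)$.

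If $\tau_n^2=\sigma_{\max}(\Omega)/n\to0$, the first identity in (6) gives $\hat m-m=O_p(\tau_n)$. A uniformly locally Lipschitz $F$ inherits this rate. If its linearization at $m$ has a uniformly quadratic remainder, then
$$
F(\hat m)=F(m)+z'\xi/n+O_p(\tau_n^2),\qquad z=\sum_h\phi^h\,\partial_hF(m)',
$$
and the linear term has variance $z'\Omega z/n^2$.
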